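\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\Z{\mathbb{Z}}
\def\td{{\rm td}}
\def\mon{{\rm mon}}
\def\conv{{\rm conv}}

\begin{document}

\title{\bf Sparse integer Carath\'eodory and huge multiway tables
are fixed-parameter tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The integer Carath\'eodory problem with $n$ terms asks to write a given vector as
a sum of $n$ integer points of a polyhedron, where $n$ is encoded in binary. It is known to
be tractable when the dimension is a parameter and when the defining matrix is totally
unimodular. We prove that it is fixed-parameter tractable in variable dimension,
parameterized by the largest entry of the matrix and by its primal or dual treedepth.
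The case $n=1$ is the feasibility problem of sparse integer programming. We then show that huge
tables of any fixed dimension, with any family of margins, few types of layers, and one
further side of variable length, are fixed-parameter tractable.
\end{abstract}

\section{Introduction}

A multiway table problem asks for a nonnegative integer array with prescribed margins.
It is NP-complete even for $3\times m\times n$ tables with given line sums \cite{DO}.
In the {\em huge} version the last side $n$ is encoded in binary. The $n$ layers come in
$t$ types of given multiplicities, layers of one type share their margins, and a table is
reported by listing its distinct layers with their multiplicities.

Onn \cite{Onn} showed that the huge $l\times m\times n$ line-sum problem is
{\em fixed-parameter tractable}, that is, solvable in time bounded by a computable function of the
parameters times a fixed polynomial in the input length, in two regimes. In the first,
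$l,m$ are parameters and $t$ is variable. This regime is now understood in every dimension
through the work of Knop, Kouteck\'y, Levin, Mnich and Onn \cite{KKLMO}. In the second, $l,t$ are
parameters and $m$ is variable, so that a single layer already has unboundedly many entries.
Here the proof merges the layers of each type and uses total unimodularity to split them again.
For tables of dimension four or more such a splitting need not exist.
We show that the second regime nevertheless extends to all dimensions and all margins.

\medskip\noindent{\bf Corollary \ref{tables}}\ \ {\em
The huge $l_1\times\cdots\times l_p\times m\times n$ table problem with $t$ types and any
family of margins is fixed-parameter tractable with parameters $p,l_1,\dots,l_p,t$,
where $m$ is variable and unary-encoded and $n$ is variable and binary-encoded.}

\medskip
By \cite{DO}, neither $t$ nor $l_1$ can be made variable as well, unless P${}={}$NP.
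The same method handles multicommodity flows in which different commodities take up
different amounts of capacity, see Corollary \ref{flows}.

\medskip
Behind these results is a theorem on monoids, which is the main result of this article.
Let $S=\{x\in\Z^d:Ax\leq b\}$, let $n*S:=S+\cdots+S$ be the set of sums of $n$ points of $S$,
and let $\mon(S)$ be the monoid generated by $S$. The {\em integer Carath\'eodory problem with
$n$ terms} is, given $A,b,a,n$ in binary, to decide whether $a\in n*S$, and if so to
find $x^i\in S$ and $\lambda_i\in\Z_+$ with $a=\sum\lambda_ix^i$ and $\sum\lambda_i=n$.
This is the form in which the monoid problem arises for tables, bin packing and coloring.

Two general cases are known to be tractable. For fixed $d$ the problem is polynomial by Goemans and
Rothvo{\ss} \cite{GR}. It is fixed-parameter tractable in $d$ by recent work of Koana and Kumabe
\cite{KK} for bin packing, and of Jansen, Ohnesorge and Schumacher \cite{JOS} for all polytopes.
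For variable $d$ it is polynomial when $A$ is totally unimodular \cite{Onn}, where by Baum and
Trotter \cite{BT} the obvious condition $Aa\leq nb$ is sufficient.

These are two of the three main tractable classes of integer programming. The third consists of the
sparse matrices, which include the $n$-fold, tree-fold and multistage stochastic ones \cite{EHKKLO,KLO}.
The {\em primal graph} of $A$ joins two columns if some row is nonzero in both, and the
{\em dual graph} is the primal graph of $A^T$. The {\em treedepth} of a graph is the least height of a
rooted forest on its vertices in which every edge joins a vertex to one of its ancestors.
Let $\td(A)$ be the smaller of the treedepths of the two graphs, and let $\Delta(A):=\max|A_{i,j}|$.

\medskip\noindent{\bf Theorem \ref{main}}\ \ {\em
The integer Carath\'eodory problem with $n$ terms over $S=\{x\in\Z^d:Ax\leq b\}$ is
fixed-parameter tractable with parameters $\Delta(A)$ and $\td(A)$,
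where the dimension $d$ is variable and $a,b,n$ are binary-encoded.}

\medskip
Tractability of integer programming over $S$ does not by itself give such a result.
When $S$ is the set of matchings of a graph, the problem is NP-complete for $n=3$ \cite{Hol}, and
Proposition \ref{hard} shows that it is NP-hard for bounded pathwidth with bounded variables.
The direct formulation in the $n$ summands is exponentially large and has unbounded treedepth.
The closest earlier result that we know for sparse matrices is due to Ligthart \cite{Lig}: their
polyhedra acquire the integer decomposition property after a dilation that depends only on the
parameters. We work with the undilated polyhedron, for which the property fails.

\medskip
The proof follows, at each node of the forest, the histogram of the $n$ partial sums at that node.
The main point is that the set of attainable histograms has a description of bounded size, however
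many children the node has. This reduces to a question about permuting entries
within the columns of an array. The frequent entries generate a lattice, and we show that they
can correct all errors lying in this lattice. Modulo the lattice each row has only boundedly many
nonzero entries, and these are handled by edge coloring.

Several ingredients come from earlier work. Grouping vectors by Graver bases is standard in
$n$-fold integer programming \cite{Book}. Minimizing a sum of squares is an idea of Eisenbrand and
Shmonin \cite{ES}, and balanced summands appear in scheduling in \cite{MW}. Convexity on residue
classes is due to Cslovjecsek, Kouteck\'y, Lassota, Pilipczuk and Polak \cite{CKLPP}. Zero-sum
exchanges between rows, and the distinction between frequent and rare entries, were used
for tables over finite groups by Micha{\l}ek and Ventura \cite{MV}.

\medskip
Section 2 proves Theorem \ref{main}. Section 3 treats several types and derives the results on
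tables and flows. Section 4 lists some open problems.

\section{Sparse integer Carath\'eodory}

A quantity is {\em bounded} if it is at most a computable function of the parameters in force.
Such a bound never depends on $n$, on the number of columns or variables of the input, or on right-hand sides.
{\em Efficiently} means in fixed-parameter tractable time. We write $\|x\|$ for the
$\ell_1$ norm and $|x|$ for the Euclidean norm. We say that $h$ is {\em conformal} to $z$, and write $h\sqsubseteq z$,
if $h_iz_i\geq0$ and $|h_i|\leq|z_i|$ for all $i$. If $h\sqsubseteq x-y$ then
\begin{equation}\label{squares}
|x-h|^2+|y+h|^2\ =\ |x|^2+|y|^2-2h\cdot(x-y-h)\ \leq\ |x|^2+|y|^2\ ,
\end{equation}
and the inequality is strict if $0<|h_i|<|x_i-y_i|$ for some $i$.

\begin{lemma}\label{bundles}
Consider a finite family of vectors in $\Z^r$ of norm at most $K$, with sum $z$.
It can be partitioned into subfamilies, called {\em bundles}, of cardinality bounded in terms of $r$ and $K$,
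whose sums are conformal to $z$. In particular at most $\|z\|$ bundles have nonzero sum.
\end{lemma}
\begin{proof}
Let the columns of $H$ be all vectors in $\Z^r$ of norm at most $K$, and let $y$ list their
multiplicities in the family. Then $(y,z)$ is in the kernel of $[H\ {-I}]$. So it is a sum of
elements of the Graver basis of this matrix that are conformal to it, see \cite{Book}.
This basis is finite and computable, and each summand specifies a bundle.
\end{proof}

\subsection{Tame sets}

A set in $\Z^r$ is {\em $K$-simple} if it has the form
$\{x\in\Z^r: H(x,y)\leq e\ \mbox{for some integer vector}\ y\}$, where $H$ is an integer matrix
with at most $K$ rows and columns and $\Delta(H)\leq K$. The integer vector $e$ is unrestricted.
A set $C\subseteq\Z^r$ is {\em $\kappa$-tame}, for a function $\kappa$, if for every $s$, any $s$
points of $C$ lie in a $\kappa(s)$-simple subset of $C$. We just say {\em tame} when $\kappa$ can be
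computed from the parameters. In a statement about tame sets, their dimensions and their
functions $\kappa$ are counted among the parameters.

By a {\em bounded operation} we mean taking the product of boundedly many sets, adding boundedly many
integer variables and linear constraints with bounded coefficients, and projecting.
Bounded operations preserve tameness: lift the $s$ given points, and replace each factor by a
simple subset containing the lifts. Tameness also survives arbitrarily long sums.

\begin{lemma}\label{sums}
The following hold.
\begin{enumerate}
\item
Let $p_1,\dots,p_s$ lie in a tame set $C$. There is a finite family of tuples
$h^\nu=(h^\nu_1,\dots,h^\nu_s)$ of integer vectors, bounded in terms of $s$ and the parameters,
with $h^\nu_i\sqsubseteq p_i-p_1=\sum_\nu h^\nu_i$ for all $i$, such that
$p_1+\sum_\nu h^\nu_{i(\nu)}\in C$ for every choice of indices $i(\nu)$.
\item
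The Minkowski sum of $\kappa$-tame sets $C_1,\dots,C_m\subseteq\Z^r$ is tame, with a function independent of $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1, take a simple subset of $C$ containing the $p_i$, and lift them to integer solutions $z_i$ of
$Hz\leq e$. Write the tuple $(z_i-z_1)_i$ as a sum of signed unit vectors, and apply Lemma \ref{bundles}
to their images under the map $h\mapsto(h,(Hh_i-Hh_{i'})_{i,i'})$. The bundles give bounded tuples
$h^\nu$ with $h^\nu_i\sqsubseteq z_i-z_1$ and $H(h^\nu_i-h^\nu_{i'})\sqsubseteq H(z_i-z_{i'})$.
Given a row $H_\rho$, choose $i^*$ maximizing $H_\rho z_i$. Then $H_\rho h^\nu_i\leq H_\rho h^\nu_{i^*}$ for
all $i$ and $\nu$, and so $H_\rho(z_1+\sum h^\nu_{i(\nu)})\leq H_\rho z_{i^*}\leq e_\rho$. Now project.

For part 2, let $p_i=\sum_jp_{j,i}$ with $p_{j,i}\in C_j$, for $i=1,\dots,s$. Apply part 1 in each $C_j$,
and let $N_h$ be the total number of occurrences of the tuple $h$. The set
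$$\Big\{p_1+\sum_{h,i}y_{h,i}h_i\ :\ y_{h,i}\in\Z_+\,,\ \ \sum_iy_{h,i}=N_h\ \mbox{ for all }h\Big\}$$
contains every $p_i$ and is contained in $\sum C_j$. It is $K$-simple with $K$ independent of $m$,
since there are boundedly many distinct tuples.
\end{proof}

For $s=2$, part 1 writes $p_2-p_1$ as a sum of bounded conformal {\em steps},
any subfamily of which can be added to $p_1$ without leaving $C$.
We also need the following result \cite[Theorem 2.1]{CKLPP}.

\begin{proposition}\label{periodic}
For every integer matrix one can compute a positive integer $M$ such that, on each residue class
modulo $M$, the monoid generated by the columns of the matrix coincides with a polyhedron.
\end{proposition}

\begin{lemma}\label{record}
Let $C\subset\Z^r$ be finite and $\kappa$-tame. There are $M,M'$, computable from $r$ and $\kappa$, such that
for every residue class $R$ modulo $M$ that meets $C$,
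$$C\cap R\ =\ \Big\{x\in R\ :\ w\cdot x\leq\max_{p\in C\cap R}w\cdot p\ \mbox{ for all }w\in\Z^r\mbox{ with }\|w\|\leq M'\Big\}\ .$$
\end{lemma}
\begin{proof}
A point $x$ lies in the simple set defined by $H'x+H''y\leq e$ if and only if $e-H'x$ lies in the monoid
generated by the columns of $[H''\ {-H''}\ I]$. Let $M$ be a common multiple of the moduli that
Proposition \ref{periodic} gives for all $\kappa(r+1)$-simple sets, and let $Q:=\conv(C\cap R)$.
A point of $Q\cap R$ is a convex combination of $r+1$ points of $C\cap R$, so it belongs to a simple
subset of $C$ containing them. Hence $C\cap R=Q\cap R$.

The set $C\cap R$ is tame. Let $[p,p']$ be an edge of $Q$, and let $h$ be a nonzero step from $p$ to $p'$ in
$C\cap R$. The points $p+h$ and $p'-h$ lie in $Q$ and their midpoint lies on the edge, so $h$ is parallel to the edge.
The affine hull of $Q$ and its facets are therefore spanned by bounded integer directions. By Cramer's
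rule, $Q$ is defined by inequalities with bounded integer normals.
\end{proof}

We call the list of these maxima the {\em record} of $C$. It has bounded length and presents $C$ as a
union of boundedly many simple sets. By integer programming in bounded dimension \cite{Len}, given
records, we can efficiently optimize over the result of a bounded operation, and so compute its record
if it is finite. If that result is known for some other reason to be $\kappa$-tame, we may use the
constants $M,M'$ belonging to $\kappa$. This keeps records short through an unbounded sequence of operations.

\subsection{Rearranging columns}

We now consider arrays $X$ with $n$ rows and any number of columns, whose entries are vectors in
$\Z^r$ of norm at most $D$. Here $r,D$ are parameters. A {\em rearrangement} permutes the entries within each
column. The {\em profile} of a list of $n$ vectors is the vector $c$ in which $c_v$ counts the
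occurrences of $v$, and its {\em total} is $\sum c_vv$.

\begin{lemma}\label{balance}
Suppose that any two row sums of $X$ are at bounded distance, and that every entry carries a label which
is a bounded integer vector of bounded dimension. Then some rearrangement has the same row sums as $X$,
and has the label sums of any two rows at bounded distance.
\end{lemma}
\begin{proof}
Among the rearrangements with the given row sums, minimize the sum of the squared Euclidean norms of the
label sums. Fix two rows. For each column take the difference of their entries together with the
difference of their labels, and apply Lemma \ref{bundles}. Only boundedly many bundles have a nonzero entry part.
So if the label sums differ by a large enough amount $\delta$ in some coordinate, then some bundle has
zero entry part and has absolute value strictly between $0$ and $\delta$ in that coordinate.
Exchanging the two rows in the columns of this bundle contradicts minimality, by \eqref{squares}.
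\end{proof}

The next lemma says that frequent entries can correct all errors in the lattice they generate.

\begin{lemma}\label{absorb}
There is a computable $L=L(r,D,B)$ with the following property. Let $G\subset\Z^r$ be a set of nonzero vectors of norm
at most $D$, generating a lattice $\Lambda$. Let $X$ have column profiles $c^j$, and let
$\sigma_1,\dots,\sigma_n\in\Z^r$ be at pairwise distance at most $D$. Suppose that
\begin{enumerate}
\item every row of $X$ has at most $B$ entries outside $\Lambda$;
\item the errors $\varepsilon_i:=\sigma_i-\sum_jX_{i,j}$ lie in $\Lambda$ and add up to zero;
\item $\sum_jc^j_0\,c^j_g\geq Ln^2$ for every $g\in G$.
\end{enumerate}
Then some rearrangement of $X$ has row sums $\sigma_1,\dots,\sigma_n$.
\end{lemma}
\begin{proof}
We only move entries that lie in $\Lambda$, so all three conditions persist. For rows $p\neq q$ let $J$ be the
set of columns in which both have entries in $\Lambda$, and let $\delta:=\sum_{j\in J}(X_{p,j}-X_{q,j})$.
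At most $2B$ columns are outside $J$, so $\delta$ is at bounded distance from $\varepsilon_q-\varepsilon_p$.
Apply Lemma \ref{bundles} to the terms of $\delta$, and call the resulting sets of columns the bundles of $p,q$.

First rearrange so as to minimize $\sum|\varepsilon_i|^2$. Exchanging rows $p,q$ in a bundle with sum $h$
changes this quantity by $2|h|^2-2h\cdot(\varepsilon_q-\varepsilon_p)$, which differs from $-2h\cdot\delta$ by a
bounded amount. If $\delta\neq0$, then by conformality some bundle has $h\cdot\delta\geq\|\delta\|_\infty$.
So $\delta$ is bounded for all $p,q$. Since the errors add up to zero, they are all bounded.

The group $\Lambda$ is free, so the homomorphism $\Z^G\to\Lambda$, $y\mapsto\sum y_gg$, has a right inverse.
Fix one for each of the finitely many possible sets $G$. It gives $\varepsilon_i=\sum_gy_{i,g}\,g$ with bounded integers
$y_{i,g}$ satisfying $\sum_iy_{i,g}=0$ for every $g$. Suppose that $y_{i,g}>0>y_{i',g}$. We show how to add $g$ to the sum of
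row $i$ and subtract it from the sum of row $i'$, leaving the other row sums unchanged. This brings both coefficients
closer to zero. So the errors stay within one fixed bound, and repeating the operation makes them vanish.

While the errors are within this bound, there is a bounded $Z$ such that, for any $p\neq q$, all but at most $Z$
columns lie in bundles of $p,q$ with sum zero. Exchanging the two rows in all these bundles changes no row sum.
Thus we can transpose any two rows in all but at most $Z$ columns and keep all row sums.

Put $L:=2Z+1$. Condition 3 counts triples $(p,q,j)$ with $X_{p,j}=g$ and $X_{q,j}=0$. So some pair $p\neq q$
has at least $2Z+1$ such columns $j$. At most two transpositions carry $(p,q)$ to $(i',i)$. Perform them as just
described. At least one of these columns is permuted by each of them, and now has $g$ in row $i'$ and $0$ in row $i$.
Exchange these two entries.
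\end{proof}

We come to the central step. Let $V:=\{v\in\Z^r:\|v\|\leq D\}$. Let $C_1,\dots,C_m\subset\Z_+^V$ be sets of profiles of
lists of length $n$, and let $o\in\Z^r$ be arbitrary. An array {\em realizes} a profile $c\in\Z_+^V$ if its column $j$ has
profile in $C_j$ for all $j$, and the list $(o+\sum_jX_{i,j})_{i=1}^n$ lies in $V$ and has profile $c$.
The {\em coupling} of $C_1,\dots,C_m$ with offset $o$ is the set of all realized profiles.

\begin{lemma}\label{coupling}
Suppose that each $C_j$ is $\kappa$-tame and consists of profiles with one common total $T_j$. There is a bounded
$n_0$ such that for $n\geq n_0$ the coupling $C$ is tame, with a function independent of $m$ and $o$, and its record can be
computed efficiently from those of the $C_j$.
\end{lemma}
\begin{proof}
We may assume that no $C_j$ is empty. Choose $\bar c^j\in C_j$, and translate the entries of column $j$, adjusting $o$ and $T_j$, so that
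the most frequent vector in $\bar c^j$ is $0$. All entries now lie in $W:=\{v:\|v\|\leq2D\}$. With $\omega:=|W|$
we have $\bar c^j_0\geq n/\omega$. Let $K\geq1$ bound the norms of steps in the $C_j$, and put $n_0:=2K\omega$.

\medskip\noindent{\em The lattice.}
For nonzero $g\in W$ compute $\mu_j(g):=\max\{c_g:c\in C_j\}$ and $\mu(g):=\sum_j\mu_j(g)$.
For an integer $\theta\geq0$, Lemma \ref{balance} gives a bound $B=B(\theta)$ with the following property. If at most
$\omega\theta n$ entries of a realizing array are marked, then some rearrangement with the same row sums has at most $B$
marked entries in each row. Choose a computable integer $\theta^+>\theta$ with
\begin{equation}\label{gap}
\frac{\theta^+/\omega-1}{8K\omega^2}-2K\omega\theta\ \geq\ L(r,2D,B(\theta))\ .
\end{equation}
Let $\theta_0:=0$ and $\theta_{i+1}:=\theta_i^+$. One of the $\omega$ intervals $(\theta_in,\theta_{i+1}n]$ with $i<\omega$
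contains none of the $\omega-1$ numbers $\mu(g)$. Fix the corresponding $\theta$, $\theta^+$ and $B$, which are bounded.
Let $G:=\{g:\mu(g)>\theta^+n\}$ and let $\Lambda$ be the lattice it generates. Call the vectors of $W\setminus\Lambda$
{\em exceptional}. Each of them has $\mu\leq\theta n$. So any choice of one profile from each $C_j$ has at most
$\omega\theta n$ exceptional entries in all.

\medskip\noindent{\em Skeletons.}
Let $E_j$ be the projection of $C_j$ to the exceptional coordinates. A {\em skeleton} on the first $p$ columns is an
$n\times p$ array whose cells are empty or hold exceptional vectors, with at most $B$ occupied cells in each row, and
with the contents of column $j$ counted by a vector in $E_j$. The {\em pattern} $\pi$ of a row is the multiset of its
entries, with $\pi_w$ the multiplicity of $w$. There are boundedly many patterns. Let $F_p$ be the set of vectors
that count the rows of each pattern in such a skeleton.

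We claim that a profile $c\in\Z_+^V$ of a list $v_1,\dots,v_n$ lies in $C$ if and only if its total is $no+\sum T_j$ and
some skeleton on all $m$ columns has row patterns $\pi^1,\dots,\pi^n$ with
\begin{equation}\label{congruence}
v_i\ \equiv\ o+\sum_w\pi^i_w\,w\pmod\Lambda\,,\qquad i=1,\dots,n\ .
\end{equation}
Necessity follows from the choice of $B$, by marking the exceptional entries.
For sufficiency, take $c^j\in C_j$ that agree with the skeleton in the exceptional coordinates. If $G=\emptyset$, then filling
the empty cells with zeros realizes $c$. Otherwise we modify the $c^j$ so that Lemma \ref{absorb} applies.

Let the elements $g\in G$ take turns in picking a remaining column with the largest $\mu_j(g)$, until none is left.
Let $J_g$ be the set of columns picked by $g$. Each pick of $g$ is worth at least as much to $g$ as each of the next $|G|-1$ picks,
and the picks before its first turn are worth at most $|G|n$ to it. Hence
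$$\sum_{j\in J_g}\mu_j(g)\ \geq\ (\theta^+/\omega-1)\,n\ .$$
For $j\in J_g$, consider the steps from $\bar c^j$ to a profile attaining $\mu_j(g)$. Among those that increase
coordinate $g$, add $q:=\lfloor n/(2K\omega)\rfloor\geq n/(4K\omega)$ to $\bar c^j$, or all of them if there are fewer.
This gives $\tilde c^j\in C_j$ with
$$\tilde c^j_0\ \geq\ \frac n{2\omega}\,,\qquad
\tilde c^j_g\ \geq\ \min\{q,\mu_j(g)\}\ \geq\ \frac{\mu_j(g)}{4K\omega}\ .$$
Next consider the steps from $c^j$ to $\tilde c^j$, and add to $c^j$ those that vanish on all exceptional coordinates.
The result $\hat c^j\in C_j$ still agrees with the skeleton. By conformality at most $2\omega\theta n$ steps were omitted
over all columns, so $\sum_j\|\hat c^j-\tilde c^j\|\leq2K\omega\theta n$. For every $g\in G$ we get from \eqref{gap}
$$\sum_j\hat c^j_0\,\hat c^j_g\ \geq\ \sum_{j\in J_g}\tilde c^j_0\,\tilde c^j_g-n\sum_j\|\hat c^j-\tilde c^j\|\ \geq\ L(r,2D,B)\,n^2\ .$$
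Fill the empty cells of the skeleton according to the $\hat c^j$, and put $\sigma_i:=v_i-o$. The errors lie in $\Lambda$ by
\eqref{congruence}, and they add up to zero because $\hat c^j$ has total $T_j$. Lemma \ref{absorb} proves the claim.

\medskip\noindent{\em Tameness.}
By the claim, $C$ is obtained from $F_m$ by a bounded operation, whose new variables count the rows with a given value and a given
pattern satisfying \eqref{congruence}. Likewise $F_p$ is obtained from $F_{p-1}$ and $E_p$ by a bounded operation, whose
new variables count the rows with a given old pattern and a given new cell. Call the latter operation {\em appending} $E_p$.
It remains to show that all $F_p$ are tame with one function independent of $p$. Then the records of $F_0,F_1,\dots,F_m$ and
$C$ can be computed in turn. All these sets have coordinates between $0$ and $n$.

Take $s$ points of $F_p$ and a skeleton for each. In one skeleton consider the $N>0$ rows of some pattern $\pi$.
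They have at most $N$ entries in each column and at most $BN$ in all. Cut the columns greedily into intervals containing at most $N$
of these entries each. Two consecutive intervals together contain more than $N$, so there are at most $2B+1$ intervals.
Form a bipartite multigraph whose edges are these entries. An entry $w$ joins its interval to one of $\pi_w$ copies of $w$,
in such a way that every copy has degree exactly $N$. By K\H{o}nig's theorem the edges can be properly colored with $N$ colors.
Use the colors as the $N$ rows, keeping every entry in its column. Each row still has pattern $\pi$, and now has at most one entry in each interval.

Do this for all patterns in all $s$ skeletons, and let $I_1,\dots,I_\ell$ be the common refinement of the partitions
obtained. Since the parts are intervals, $\ell$ is bounded in terms of $s$. By Lemma \ref{sums} the sets
$E(I):=\sum_{j\in I}E_j$ are tame. Let $F'$ be obtained from $F_0$ by appending $E(I_1),\dots,E(I_\ell)$.
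Collapsing each interval to a single column shows that $F'$ contains our $s$ points. Also $F'\subseteq F_p$, since the
entries of a column counted by $\sum_{j\in I}e^j$, with $e^j\in E_j$, can be spread over the columns $j\in I$ within their own rows.
Finally $F'$ arises from tame sets by $\ell$ bounded operations. So it has a simple subset containing the $s$ points, with a bound
that depends only on $s$ and the parameters.
\end{proof}

To construct arrays we use the theorem of Onn quoted in the introduction \cite[Theorem 3.1]{Onn}: a huge
$l\times m\times n$ table with given line sums and $t$ types can be found efficiently, with parameters $l,t$, whenever one exists.

\begin{lemma}\label{construct}
In Lemma \ref{coupling}, with a larger bounded $n_0$, given $c\in C$ we can efficiently find an array realizing $c$,
presented as a list of rows with multiplicities.
\end{lemma}
\begin{proof}
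The intersections of the $C_j$ with boxes are tame with one common function. So by binary search and Lemma \ref{coupling}
we can shrink each $C_j$ in turn to a single profile $c^j$, keeping $c$ in the coupling.

Label each entry $v$ by the unit vector ${\bf 1}_v\in\Z^V$. The label sum of a row is then its profile. By Lemma
\ref{balance}, some array realizing $c$ has all row profiles at bounded distance from $q:=\lfloor\frac1n\sum c^j\rfloor$.
Apply Lemma \ref{coupling} to the columns of labels, with offset $-q$ and with this distance as $D$. We obtain the record of the
attainable multiplicities of row profiles. The profile of a row determines its sum, so we can select attainable multiplicities
that yield $c$.

It remains to find a nonnegative integer $|V|\times m\times n$ table $x$ such that $\sum_vx_{v,j,i}=1$,
$\sum_ix_{v,j,i}=c^j_v$, and $(\sum_jx_{v,j,i})_v$ is the profile selected for row $i$.
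This is a feasible huge three-way table problem in which $|V|$ and the number of types are bounded.
\end{proof}

\subsection{The decomposition algorithm}

We use the following facts from \cite{EHKKLO,KLO}. A forest attaining the treedepth can be found efficiently \cite{RRSS}.

\begin{proposition}\label{sparse}
Integer programming is fixed-parameter tractable with parameters $\Delta(A)$ and $\td(A)$. The entries of the Graver basis
elements of $A$ are bounded in terms of $\Delta(A)$ and the primal treedepth of $A$.
\end{proposition}

Suppose that $A$ has dual treedepth $k$, and take a corresponding forest on its rows. Make it a tree by adding a root at depth $0$.
Attach each variable $f$ as a leaf below the deepest row in which it appears, or below the root if there is none.
Every row in which $f$ appears is then an ancestor of $f$. Define linear maps $\varphi_u:\Z^d\to\Z^{k+1}$ at all nodes as follows.
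For a variable $f$, coordinate $0$ of $\varphi_f(x)$ is $x_f$. Coordinate $i\geq1$ is $A_{\rho,f}x_f$ if $f$ has an ancestor row
$\rho$ at depth $i$, and is zero otherwise. At any other node, $\varphi_u$ is the sum of the maps at its children.
For a row $u$ at depth $i$, coordinate $i$ of $\varphi_u(x)$ equals $(Ax)_u$.

The following is a form of the usual Graver bound for dual treedepth \cite{EHKKLO}.

\begin{lemma}\label{pieces}
Every $z\in\Z^d$ is a sum of integer vectors $h$, of norm bounded in terms of $k$ and $\Delta(A)$, such that
$\varphi_u(h)\sqsubseteq\varphi_u(z)$ at all nodes $u$. In particular $Ah\sqsubseteq Az$.
\end{lemma}
\begin{proof}
We decompose the restriction of $z$ to the variables below a node $u$, with conformality at all nodes of the subtree of $u$.
For a variable use signed unit vectors. At any other node collect the vectors obtained at its children, bundle them by applying
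Lemma \ref{bundles} to their images under $\varphi_u$, and add up each bundle. Conformality at lower nodes is kept, since
a partial sum of a conformal decomposition is conformal. The norm bound grows at most $k+1$ times.
\end{proof}

We are ready to prove the main theorem.

\begin{theorem}\label{main}
The integer Carath\'eodory problem with $n$ terms over $S=\{x\in\Z^d:Ax\leq b\}$ is
fixed-parameter tractable with parameters $\Delta(A)$ and $\td(A)$,
where the dimension $d$ is variable and $a,b,n$ are binary-encoded.
\end{theorem}
\begin{proof}
Suppose first that $\td(A)$ is the dual treedepth. If $a\in n*S$, choose a decomposition $a=x^1+\cdots+x^n$ minimizing
$\sum_{i,u}|\varphi_u(x^i)|^2$. Apply Lemma \ref{pieces} to $x^i-x^{i'}$. For each resulting $h$, the points $x^i-h$ and
$x^{i'}+h$ lie in $S$. By \eqref{squares} and minimality, every $\varphi_u(x^i-x^{i'})$ is bounded. So with
$q_u:=\lfloor\varphi_u(a)/n\rfloor$ there is a bounded $D$ such that we may require
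\begin{equation}\label{window}
\varphi_u(x^i)-q_u\ \in\ V:=\{v\in\Z^{k+1}:\|v\|\leq D\}\qquad\mbox{for all $u$ and $i$}\ .
\end{equation}

For a node $u$, consider all lists of $n$ integer assignments to the variables in its subtree which add up to $a$ on these variables,
and which satisfy the inequalities and the conditions \eqref{window} of all nodes in the subtree. Let $C_u$ be the set of
profiles of the corresponding lists $(\varphi_u(x^i)-q_u)_i$. They all have total $\varphi_u(a)-nq_u$, and $a\in n*S$ if and only if the
set at the root is nonempty.

For a variable $f$, the set $C_f$ is simple. It consists of all profiles of length $n$ and of this total that are supported on
those $v\in V$ for which $q_f+v$ is in the image of $\varphi_f$. At any other node $u$, the lists belonging to different children can be
permuted independently. So $C_u$ is the coupling of the sets $C_w$ at the children $w$, with offset $\sum_wq_w-q_u$, subject to
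$c_v=0$ whenever $q_u+v$ violates the inequality of row $u$. The tree has bounded height. Hence by Lemma \ref{coupling}
there is a bounded $n_0$ such that for $n\geq n_0$ all $C_u$ are tame and their records can be computed efficiently.
This decides the problem.

To find a decomposition, pick a profile at the root and apply Lemma \ref{construct} down the tree, enlarging $n_0$ as needed.
This gives an array at every node other than a variable, and a profile at every variable. Now move up the tree, keeping at each node a list of
assignments with multiplicities. For a child $w$ of $u$ and a value $v$, the rows of the array at $u$ with $v$ in column $w$ have the
same total multiplicity as the assignments at $w$ with value $v$. Match them greedily, splitting multiplicities as necessary.
The merged list is no longer than the two lists together. So the final list is no longer than all the arrays and profiles together.

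If $n<n_0$, solve the integer program in $x^1,\dots,x^n$ by Proposition \ref{sparse}. Its dual treedepth is bounded: replace
each row in the tree by a path on its $n$ copies, and each variable $f$ by the equation $\sum_ix^i_f=a_f$.

\medskip
Suppose now that $\td(A)$ is the primal treedepth, and take a corresponding forest on the variables. This case is easier.
Apply the same minimization to $\sum|x^i|^2$, using the Graver basis of $[A\ I]$ and Proposition \ref{sparse}. It shows that we may
require $|x^i_f-q_f|\leq D$, where $q_f:=\lfloor a_f/n\rfloor$ and $D$ is bounded. For each $f$, consider the assignments $\alpha$ within
these ranges to the path from a root to $f$ that satisfy all inequalities supported on this path. Let $y_{f,\alpha}\in\Z_+$
count the summands that agree with $\alpha$. Require $\sum_\alpha y_{f,\alpha}=n$ if $f$ is a root. If $f$ has parent $f'$, require each
$y_{f',\alpha'}$ to be the sum of the $y_{f,\alpha}$ over the extensions $\alpha$ of $\alpha'$. Finally require
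$\sum_\alpha(\alpha_f-q_f)y_{f,\alpha}=a_f-nq_f$ for all $f$.

This program has bounded coefficients and bounded primal treedepth, so Proposition \ref{sparse} solves it.
A solution yields a decomposition by greedy matching as above, and the summands lie in $S$ since the support of every inequality lies on one path.
\end{proof}

For the usual forms of $S$, the number of terms need not be given.

\begin{corollary}\label{monoid}
Let $S=\{x\in\Z_+^d:Ax=b,\ x\leq u\}$ with $u\geq0$, or $S=\{x\in\Z_+^d:Ax\leq b\}$ with $b\geq0$. Deciding whether $a\in\mon(S)$, and
finding a decomposition, is fixed-parameter tractable with parameters $\Delta(A)$ and $\td(A)$.
\end{corollary}
\begin{proof}
Assume $a\neq0$. Writing equations and bounds as inequalities keeps the treedepth bounded. In the first case with $b\neq0$, the
equation $Aa=nb$ determines $n$. In the other cases $0\in S\subseteq\Z_+^d$, and we may take $n=\|a\|$.
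\end{proof}

As an example, let $S$ be the set of matchings of a graph. Binary search on $n$ shows that computing the chromatic index of a multigraph with
binary-encoded multiplicities is fixed-parameter tractable in the treedepth of the underlying graph.

We end the section by showing that treedepth cannot be replaced by pathwidth, even where integer programming over $S$
is solved by plain dynamic programming.

\begin{proposition}\label{hard}
Deciding whether $a\in n*S$ is NP-hard even if $\Delta(A)$, the pathwidths of the primal and dual graphs, and the coordinates of the
points of $S$ are bounded by an absolute constant.
\end{proposition}
\begin{proof}
Consider a subset sum instance $\sum w_i\xi_i=w_0$, $\xi_i\in\{0,1\}$, and let $U:=\sum_{i\geq1}w_i$. Evaluate its left-hand side by Horner's
rule, in one stage per bit of each $w_i$. Each stage holds a copy of $\xi_i$, its complement $1-\xi_i$, a partial product and a running sum.
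This gives an equivalent system $Hh=e$ in integers $0\leq h_j\leq U$ with $\Delta(H)\leq2$. Each stage has a constant number of unknowns and
equations, and each equation involves at most two consecutive stages.

Let $S$ be the set of all $(x,y,z)$ with $x,y$ binary vectors and $z_\rho=\sum_jH_{\rho,j}x_jy_j$ for every equation $\rho$. The graph of an
integer function on $\{0,1\}^p$ is the set of integer points of its convex hull. So each of these conditions is expressed by a constant number of
inequalities with constant coefficients, and $S$ has the required form. Two binary columns of length $2U$ with $U$ ones each can
have any number $0\leq h_j\leq U$ of common ones. Hence $(U{\bf1},U{\bf1},e)\in(2U)*S$ if and only if $Hh=e$ is solvable.
\end{proof}

\section{Huge multiway tables are fixed-parameter tractable}

We now allow several types of summands, each defined by an $m$-fold program. Vectors $x=(x_1,\dots,x_m)$ consist of $m$
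{\em bricks} $x_j\in\Z^k$. For $\tau=0,1,\dots,t$ let
$$S_\tau\ :=\ \Big\{x\in\Z^{km}\ :\ \sum_jA_1^\tau x_j=b_0^\tau\,,\ \ A_2^\tau x_j=b_j^\tau\ \ (j=1,\dots,m)\,,\ \ 0\leq x\leq u^\tau\Big\}\ ,$$
where $A_1^\tau,A_2^\tau$ are $r\times k$ integer matrices with entries of absolute value at most $\Delta$.
The set $S_0$ describes the permitted totals.

\begin{theorem}\label{types}
Deciding whether $n_1*S_1+\cdots+n_t*S_t$ meets $S_0$, and finding a decomposition of a common point, is
fixed-parameter tractable with parameters $k,r,t,\Delta$, where $m$ is variable and the
$n_\tau$, $b^\tau$ and $u^\tau$ are binary-encoded.
\end{theorem}

As in \cite{Onn}, we first find the sum of the points of each type, and then split it. The difficulty is that now only some
solutions of the merged problem can be split. We will add constraints to the merged problem until a solution that can be split is guaranteed.
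Two known results are needed. The first is the faithful decomposition of \cite[Section 5]{CKLPP}.

\begin{proposition}\label{faithful}
Given an integer matrix $H$, as parameter, and an integer vector $e$, we can efficiently compute distinct bounded vectors $e^\gamma$
and positive integers $N_\gamma$ such that
$\{x\geq0\ \mbox{integer}:Hx=e\}=\sum_\gamma N_\gamma*\{x\geq0\ \mbox{integer}:Hx=e^\gamma\}$.
\end{proposition}

The second is due to Kouteck\'y, Lassota and Ligthart \cite[Theorem 2]{KLL}, see also \cite{JOW}. A {\em $4$-block program} is an integer
program whose matrix becomes block diagonal, with possibly different blocks, after some {\em global} rows and columns are deleted.

\begin{proposition}\label{fourblock}
Linear optimization over $4$-block programs with finite variable bounds is fixed-parameter tractable, parameterized by the numbers of global rows and
columns, the size of the blocks, and the largest coefficient.
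\end{proposition}

\begin{proof}[Proof of Theorem \ref{types}]
{\em The merged program.}
For each type $\tau\geq1$ and each brick $j$, apply Proposition \ref{faithful} to $A_2^\tau x=b^\tau_j$, $x+x'=u^\tau_j$, and discard the
slack $x'$. This writes the set of possible bricks as $\sum_\gamma N_\gamma*P_\gamma$, with boundedly many sets $P_\gamma$ of
bounded vectors. We call these indices $\gamma$ the {\em groups} of type $\tau$ and brick $j$, and may assume that no $P_\gamma$ is empty.
Let $W$ be the set of all vectors $A_1^\tau(x-x')$ with $x,x'$ in one set $P_\gamma$ of type $\tau$. Let $\omega$ be a bounded number
that is at least $|W|$ and all $|P_\gamma|$.

Let $\Sigma$ be the following program in variables $z_{\gamma,x}\in\Z_+$, $x\in P_\gamma$. For each group $\gamma$ of type $\tau$ we require
$\sum_xz_{\gamma,x}=N_\gamma n_\tau$. We also require
$$\sum_{\gamma\ {\rm of\ type}\ \tau}\ \sum_xz_{\gamma,x}A_1^\tau x=n_\tau b^\tau_0\quad(\tau=1,\dots,t)\,,\qquad
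\Big(\sum_{\gamma\ {\rm of\ brick}\ j}\ \sum_xz_{\gamma,x}\,x\Big)_{j=1}^m\in S_0\ .$$
Call $z$ {\em good for $\tau$} if there is an array with $n_\tau$ rows, and with $N_\gamma$ columns for each group $\gamma$ of type $\tau$,
such that the columns of $\gamma$ together contain each $x\in P_\gamma$ exactly $z_{\gamma,x}$ times, and $A_1^\tau$ maps every row sum to
$b_0^\tau$. These arrays are used only in the analysis. The instance is feasible if and only if $\Sigma$ has a solution that is good for all
types. Such a solution gives vectors $a^\tau\in n_\tau*S_\tau$ with $\sum a^\tau\in S_0$. Theorem \ref{main} then decomposes them, since the
system defining $S_\tau$ has bounded dual treedepth.

\medskip\noindent{\em Additional constraints.}
We use two kinds. If $n_\tau$ is bounded, we can {\em close} type $\tau$. This means adding variables that count the copies of $x$ in
group $\gamma$ in each row, together with the equations which state that $z$ is good for $\tau$.

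The second kind is a {\em test} for $\tau$. It is specified by a lattice $\Lambda\subseteq\Z^r$, a point $\beta_\gamma\in P_\gamma$ for each
group of type $\tau$, and a bounded integer $B\geq1$. An entry $x$ of group $\gamma$ has {\em value} $A_1^\tau(x-\beta_\gamma)$, and is
{\em exceptional} if its value is not in $\Lambda$. The test demands a distribution of the exceptional entries among the $n_\tau$
rows in which each row gets at most $B$ of them, at most $N_\gamma$ of them from group $\gamma$, and has sum of values congruent to
$b_0^\tau-\sum_\gamma N_\gamma A_1^\tau\beta_\gamma$ modulo $\Lambda$.

To express this linearly, let $\pi$ range over the multisets of at most $B$ vectors of $W\setminus\Lambda$ that satisfy the congruence.
Let $f_\pi\in\Z_+$ count the rows of pattern $\pi$, and let $y_{\gamma,\pi,w}\in\Z_+$ count the entries of value $w\in W\setminus\Lambda$ that they get from
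$\gamma$. Require $\sum_\pi y_{\gamma,\pi,w}$ to be the number of entries of value $w$ in $\gamma$, and
\begin{equation}\label{test}
\sum_\pi f_\pi=n_\tau\,,\qquad\sum_\gamma y_{\gamma,\pi,w}=\pi_wf_\pi\,,\qquad
\sum_wy_{\gamma,\pi,w}\leq\min\{N_\gamma,B\}\,f_\pi\ .
\end{equation}
These conditions are clearly necessary. They are sufficient by K\H{o}nig's theorem, applied for each $\pi$ with $f_\pi$ colors, after
splitting $w$ into $\pi_w$ vertices of degree $f_\pi$ and $\gamma$ into $\min\{N_\gamma,B\}$ vertices of degree at most $f_\pi$.

After boundedly many such additions, $\Sigma$ is a $4$-block program with bounded parameters. Its blocks correspond to the bricks, and its global variables
are the $f_\pi$. So Proposition \ref{fourblock} applies to it.

\medskip\noindent{\em Midpoints.}
Fix boundedly many linear functions with coefficients in $\{0,1\}$. We claim that for any two solutions of $\Sigma$ there is a solution
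within a bounded distance of their midpoint, in every coordinate and in each of these functions.

Call the left-hand side of the inequality in \eqref{test} the {\em load} of $\gamma$. For a given test and $\pi$, the loads add up to at most $Bf_\pi$.
For each of the two solutions, cut the groups greedily into at most $2B+1$ intervals, each of which is a single group or has total load at
most $f_\pi$. Take the common refinement. For each of its intervals with more than one group, replace the inequalities of these groups by the
stronger condition that their total load is at most $f_\pi$. Do this for all tests and all $\pi$.

Both solutions satisfy the new system. Only boundedly many of its
constraints involve global variables or several bricks, so its dual treedepth is bounded. By Lemma \ref{pieces}, the difference of the two solutions is a sum of
bounded vectors, any subfamily of which leads from the first solution to another solution. By the Beck--Fiala theorem \cite{BF}, vectors of
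$\ell_1$ norm at most $K$ can be signed so that their sum has $\ell_\infty$ norm at most $2K$. Apply this to our vectors, with the
values of the fixed functions appended, and keep those with positive sign. This proves the claim.

\medskip\noindent{\em The algorithm.}
We work in rounds, and maintain that every solution of the original program that is good for all types extends to a solution of $\Sigma$.
Each type that is still open has a current test $(\Lambda,\beta,B)$ in $\Sigma$. Initially this is the vacuous test with $\Lambda=\Z^r$ and $B=1$.

A round starts by solving $\Sigma$. If $\Sigma$ is infeasible, then so is the instance. Otherwise let $\bar z$ be a solution, and let
$\beta'_\gamma$ be a most frequent entry of $\gamma$ in $\bar z$. For each open $\tau$ and each nonzero $g\in W$, let $\ell_{\tau,g}(z)$ be the number of
entries $x$, in all groups $\gamma$ of type $\tau$, with $A_1^\tau(x-\beta'_\gamma)=g$. Compute its maximum $\mu_{\tau,g}$ over $\Sigma$.
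Start at $\bar z$ and take approximate midpoints with the at most $t\omega$ maximizers in turn. This shows that, with $\eta:=2^{-t\omega}$ and a bounded $K$,
some solution $z$ of $\Sigma$ satisfies
\begin{equation}\label{central}
z_{\gamma,x}\geq\eta\,\bar z_{\gamma,x}-K\quad\mbox{for all }\gamma,x\,,\qquad
\ell_{\tau,g}(z)\geq\eta\,\mu_{\tau,g}-K\quad\mbox{for all }\tau,g\ .
\end{equation}
We find one by Proposition \ref{fourblock}.

If some open type has $n_\tau<2\omega(K+1)/\eta$, close it and start a new round. Otherwise consider each open type $\tau$ and its current
test $(\Lambda,\beta,B)$. Let $L$ be the constant of Lemma \ref{absorb} for $B$ and for entries in $W$. Choose a bounded $T\geq(\omega+1)B$ with
\begin{equation}\label{threshold}
\frac\eta{2\omega}\,(\eta T-K-\omega B)\ \geq\ L\ .
\end{equation}
Let $G:=\{g:\mu_{\tau,g}>Tn_\tau\}$, and let $\Lambda'$ be the lattice it generates.

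Call a group {\em bad} if $\beta'_\gamma$ is exceptional for the current test. At least a $1/\omega$ fraction of the entries of a bad group are
exceptional in $\bar z$. So the bad groups have at most $\omega Bn_\tau$ entries in all. If $g\notin\Lambda$, then every entry counted by
$\ell_{\tau,g}$ is exceptional or lies in a bad group, and so $\mu_{\tau,g}\leq(\omega+1)Bn_\tau$. Hence $\Lambda'\subseteq\Lambda$.

Suppose that $\Lambda'\neq\Lambda$ for some open type. With respect to $\Lambda'$ and $\beta'$, every solution of $\Sigma$ has at most
$\omega Tn_\tau$ exceptional entries. By Lemma \ref{balance} there is a bounded $B'$ such that every solution which is good for $\tau$ passes the
test $(\Lambda',\beta',B')$. Add this test to $\Sigma$, make it the current one, and start a new round.

Suppose finally that $\Lambda'=\Lambda$ for all open types. We show that $z$ is good for each open $\tau$, and so for all types.
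Distribute the exceptional entries among the rows as the current test provides. Within a group, place them row after row into the $N_\gamma$
columns in cyclic order. No two land in the same cell, and the columns of the group receive equally many, up to one. Fill the other cells with the
remaining entries. In a group that is not bad, \eqref{central} allows us to do this so that the number of copies of $\beta'_\gamma$ in every column is at least
$$\Big\lfloor\frac{z_{\gamma,\beta'_\gamma}}{N_\gamma}\Big\rfloor\ \geq\ \frac{\eta n_\tau}\omega-K-1\ \geq\ \frac{\eta n_\tau}{2\omega}\ .$$
Put $\beta''_\gamma:=\beta_\gamma$ for bad groups and $\beta''_\gamma:=\beta'_\gamma$ for the others. Replace each entry $x$ by
$A_1^\tau(x-\beta''_\gamma)$, which is congruent to its value modulo $\Lambda$. Let every row have target
$b_0^\tau-\sum N_\gamma A_1^\tau\beta''_\gamma$. Conditions 1 and 2 of Lemma \ref{absorb} hold by the test and by the equation for type $\tau$ in $\Sigma$.
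By \eqref{central}, each $g\in G$ occurs at least $(\eta T-K-\omega B)n_\tau$ times outside the bad groups. So condition 3 holds by
\eqref{threshold}, and Lemma \ref{absorb} shows that $z$ is good for $\tau$.

Every round but the last closes a type, or replaces a current lattice by a proper sublattice generated by a subset of $W$.
So there are at most $t(2^\omega+1)+1$ rounds. The constants of each round are computable from those of the previous rounds,
and therefore all of them are bounded.
\end{proof}

We turn to tables. A {\em margin} is obtained by summing a table over some of its indices. In the huge problem a nonempty family of margins is
prescribed, and those that retain the last index are given once for each type.

\begin{corollary}\label{tables}
The huge $l_1\times\cdots\times l_p\times m\times n$ table problem with $t$ types and any
family of margins is fixed-parameter tractable with parameters $p,l_1,\dots,l_p,t$,
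where $m$ is variable and unary-encoded and $n$ is variable and binary-encoded.
\end{corollary}
\begin{proof}
Regard a layer as $m$ bricks of dimension $k=l_1\cdots l_p$. The margins that retain the last index define the sets $S_\tau$ of layers of each type.
Those among them that also retain the index of the side $m$ give $A_2^\tau$, and the others give $A_1^\tau$. The margins that sum over
the last index constrain the sum of all layers, and define $S_0$ in the same way. All coefficients are $0$ or $1$, and the grand total of the table serves as
an upper bound. Now apply Theorem \ref{types}.
\end{proof}

In the huge multicommodity flow problem of \cite{Onn} there are $l$ commodities, $m$ suppliers with given supplies, and a binary-encoded
number of consumers of each of $t$ types. The type of a consumer fixes its demands and the capacity of its link from each supplier.
Suppose now that one unit of commodity $i$ uses a positive integer volume $v_i$ of capacity. The totally unimodular case of \cite{Onn} is $v_1=\cdots=v_l=1$.

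\begin{corollary}\label{flows}
The huge multicommodity flow problem with volumes, with a variable number $m$ of suppliers and with binary-encoded supplies, demands,
capacities and numbers of consumers, is fixed-parameter tractable with parameters $l$, $t$ and $\max v_i$.
\end{corollary}
\begin{proof}
Let brick $j$ of a consumer consist of the amounts received from supplier $j$ and the unused capacity of that link. The capacities give $A_2^\tau$,
the demands give $A_1^\tau$, and the supplies define $S_0$. Now apply Theorem \ref{types}.
\end{proof}

\section{Open problems}

Theorem \ref{main} allows every sparse matrix but only one type, whereas Theorem \ref{types} allows several types but only $m$-fold
matrices. Do they have a common generalization? With several types, the average summand of each type is not known in advance, so the
centers $q_u$ in \eqref{window} are not available. For the same reason we do not know whether Corollary \ref{monoid} holds for every sparse
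system $Ax\leq b$, when the number of terms is free and $0\notin S$.

Next, is the integer Carath\'eodory problem fixed-parameter tractable over $4$-block matrices with arbitrary coefficients in the global
columns? A positive answer would contain both the theorem on bin packing of \cite{KK} and the feasibility part of the theorem of \cite{KLL}.

Finally, our dependence on the parameters is enormous, since the thresholds in Lemma \ref{coupling} and the rounds in Theorem \ref{types} are
iterated. It would be interesting to know whether decomposing into $n$ terms really needs a faster growing function than finding a single integer point.

\end{document}
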